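# The Memory Exponents 2/3 and 6/7 of Forward-Backward MDPs with Lipschitz Generators and Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-backward Markov decision processes (FB-MDPs) couple an ordinary MDP with a second state that the same actions drive in reverse time. The existing algorithm for them uses policies that see only the forward state. This work determines how much memory must be added to that state. We consider FB-MDPs with a fixed finite number of actions whose backward dynamics is the Euler scheme, on a unit time interval, of a bounded Lipschitz generator in $\mathbb R^d$. Up to logarithmic factors,
$$\min\{d^{1/3}\epsilon^{-2/3},\ \epsilon^{-6/7}\}$$
bits suffice to approximate the Pareto front within $\epsilon$, for every step size, and this many are necessary in the worst case. The same equation run forward needs at most $\min\{d,\epsilon^{-2/3}\}$ bits, again up to logarithms. These memory bounds are unconditional. The upper bound also yields a planning algorithm. Its exponent cannot be lowered unless 3-SAT with $n$ clauses can be solved in time $2^{O(n^{1-\delta})}$ for some $\delta>0$.

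## 1 Introduction

Reinforcement learning relies on a state that summarizes the past. Amidzadeh & Di Francesco (2025) introduced FB-MDPs for problems where part of the state is instead determined by future actions. One of their main sources of such problems is the Euler discretization of forward-backward stochastic differential equations (their Appendix F).

They argue that an FB-MDP cannot be rewritten as a standard MDP (Remark 3.6) and propose policies of the form $\pi(a\mid s)$, where $s$ is the forward state (Remark 3.7). Their FB-MOAC algorithm seeks locally Pareto-optimal policies of this form, at a cost that they compare to that of forward-only methods (Remark 4.5). This leaves open how far an FB-MDP is from a standard MDP, and what it costs to improve local optimality to global optimality.

We answer both questions for Lipschitz generators and a fixed finite action set. Let
$$\Lambda(d,\epsilon)=\min\{d^{1/3}\epsilon^{-2/3},\ \epsilon^{-6/7}\}.$$
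Our contributions are the following.

- We show that adding $O(\Lambda\log^{3/2}(1/\epsilon))$ bits to the forward state gives a standard MDP with the same values up to $\epsilon$. The bound does not depend on the number of steps, and it stops growing with the dimension at $d=\epsilon^{-4/7}$ (Section 4).
- We construct two-action FB-MDPs in which approximating the Pareto front takes $\Omega(\Lambda/\log^{1/3}(1/\epsilon))$ bits, even for randomized, time-dependent policies. A scalar backward state already forces $\Omega(\epsilon^{-2/3})$ bits (Section 5.2).
- We show that the resulting planning algorithm has the optimal exponent, provided that 3-SAT has no deterministic $2^{O(n^{1-\delta})}$-time algorithm for any $\delta>0$. This lower bound also applies to optimization over policies without memory (Section 5.3).

Table 1 compares the two directions of time. Up to logarithms, one backward dimension costs at least as much as any number of forward dimensions.

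| | $d=1$ | general $d$ | unrestricted $d$ |
|---|---|---|---|
| Forward (upper bound) | $1$ | $\min\{d,\epsilon^{-2/3}\}$ | $\epsilon^{-2/3}$ |
| Backward (upper and lower bound) | $\epsilon^{-2/3}$ | $\min\{d^{1/3}\epsilon^{-2/3},\epsilon^{-6/7}\}$ | $\epsilon^{-6/7}$ |

*Table 1: Bits added to the forward state, up to powers of $\log(1/\epsilon)$.*

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathbf e_j$ the $j$-th unit vector, and $y^{(1)}$ the first coordinate of $y$. Logarithms are natural. The positive constants $C$ and $c$ may change from line to line. In upper bounds they depend only on the number of actions and on the constant $L$ of Assumption 1.

## 2 Background

This section explains why memory is needed and then reviews earlier work.

### 2.1 Motivating Example

In the investment problem of Amidzadeh & Di Francesco (2025, Section 5.1), a utility $y_t$ is computed backward from the horizon, and the goal is to maximize $\mathbb E\,y_0$. At time $t$, past actions have fixed the map $y_t\mapsto y_0$, and future actions will choose its argument. The agent must therefore remember a function.

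Their experiment uses a generator that is affine in the utility, so this function is described by two numbers. Their general transformation also admits nonlinear generators, for which Lipschitz continuity is the usual assumption (El Karoui et al., 1997). The agent can then store the action frequencies on $O(1/\epsilon)$ time blocks, as in first-order approximations of switched controls (Sager et al., 2012). This takes $O(\epsilon^{-1}\log(1/\epsilon))$ bits. We show that the exponent $1$ can be lowered in every dimension, and by exactly how much.

### 2.2 Related Work

**Forward-Backward MDPs.** The closest work is Amidzadeh & Di Francesco (2025). It gives the model and a qualitative argument against reversing time, but no lower bound on memory or computation. We know of no earlier such bound for the class considered here. Our proofs do not use their convergence analysis.

**Memory and State Augmentation.** Non-Markovian rewards are classically handled by enlarging the state (Bacchus et al., 1996). Memory requirements have also been studied for partially observable MDPs (Chatterjee et al., 2010; Kutay et al., 2026). Chow & Tsitsiklis (1989) determine the complexity of forward dynamic programming with Lipschitz data, which is polynomial in $1/\epsilon$ in fixed dimension. In contrast, a backward state can require exponentially many augmented states in dimension one.

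**Randomized Integration.** Randomized Runge–Kutta methods attain the optimal order $3/2$ for Lipschitz differential equations (Heinrich & Milla, 2008; Kruse & Wu, 2017; Bochacik et al., 2020). We borrow their combination of a first-order predictor and a sampled correction. Those analyses fix the equation and its initial condition before sampling. Here the controller sees the samples and determines $y_0$ afterwards, which is the source of the exponent $6/7$.

**Proof Techniques.** Ben-Eliezer & Yogev (2020) analyze Bernoulli sampling against an adaptive adversary through martingales and a union bound. We combine this idea with Maurey's empirical method (Pisier, 1981) and chaining (Dudley, 1967). The information inequality in our memory bound is the standard one for random access codes (Ambainis et al., 2002). Our reduction uses short PCPs (Dinur, 2007), and it flattens vectors with a randomly signed Hadamard matrix as in Ailon & Chazelle (2009).

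## 3 Lipschitz FB-MDPs

This section defines the model and the memory of a policy.

### 3.1 Dynamics and Objectives

The forward dynamics is a finite MDP with states $\mathcal S$, actions $\mathcal A$ and horizon $T$. Its transitions and vector rewards may depend on time. The backward state lies in $\mathbb R^d$. Its final value $y_T$ is given, and
$$y_{t-1}=y_t+\tfrac1T\,g(t/T,y_t,a_t),\qquad t=T,\dots,1.\tag{1}$$
Up to the sign of the generator $g$, this is the backward step in Appendix F of Amidzadeh & Di Francesco (2025). The objectives of a policy $\pi$ are
$$\mathbf J^f(\pi)=\mathbb E\sum_{t=1}^T\mathbf r^f_t(s_t,a_t),\qquad \mathbf J^b(\pi)=\mathbb E\,\mathbf r^b(y_0).$$

**Assumption 1:** For some $L\ge1$, each component of $\mathbf r^b$ is $L$-Lipschitz, $\|g\|\le L$, and
$$\|g(\tau,y,a)-g(\tau',y',a)\|\le L\big(|\tau-\tau'|+\|y-y'\|\big).$$

**Remark 3.1 (Cumulative rewards).** A backward reward $\frac1T\sum_t r(t/T,y_t,a_t)$ with $r$ bounded and Lipschitz is covered by adding a coordinate to $y$. Our lower bounds use $y_T=0$ and $r^b(y_0)=y_0^{(1)}$, which is itself a cumulative reward of this form.

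### 3.2 Policies and Memory

A general policy draws $a_t$ from the whole forward history. When there is one forward and one backward objective, we write $\mathrm{OPT}=\max_\pi\big(J^f(\pi)+J^b(\pi)\big)$. A maximizer is Pareto-optimal.

**Definition 3.2.** A *$B$-bit policy* has a memory $w_t$ with at most $2^B$ values. It draws $a_t$ from a distribution depending on $(t,s_t,w_t)$, and $w_{t+1}$ from a distribution depending on $(t,w_t,s_t,a_t,s_{t+1})$.

These are the Markov policies of the standard MDPs obtained by appending $B$ bits to the forward state. The policies of FB-MOAC have $B=0$.

For statements about running time, the forward MDP is given by rational tables, and $T$ and $d$ are given in unary. The functions $g(\cdot,\cdot,a)$ and $\mathbf r^b$ are formulas in $+,\times,\min,\max$ with rational constants, promised to satisfy Assumption 1. We write $\mathrm{size}$ for the input length.

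## 4 Reduction to a Standard MDP

We now build a short randomized record of the actions from which $y_0$ can be estimated.

### 4.1 The Recording Algorithm

Fix an integer $k\ge3L$ and let $h=1/k$. If $T\le k$, the record is the action sequence, and it determines $y_0$ exactly. Otherwise put $t_i=\lfloor iT/k\rfloor$, $\tau_i=t_i/T$ and $I_i=\{t_{i-1}+1,\dots,t_i\}$. Each block $I_i$ has at most $2hT$ steps.

Let $n_t(a)=\#\{u\le t:a_u=a\}/T$. We track it with a counter $\tilde n_t(a)$. If $T\le k^6$, the counter is exact. Otherwise, each play of $a$ increases it by $k^{-6}$ with probability $k^6/T$, up to a cap of $1$. We estimate $t/T$ by $\tilde\tau_t=\min\{1,\sum_a\tilde n_t(a)\}$.

> **Algorithm 1.**
>
> **Step 1: Forward recording.** After $a_t$ is chosen, with $t\in I_i$:
> 1. Update the counters. If $t=t_i$, store $\tilde n_{t_i}$.
> 2. Draw an independent mark $b_t\sim\mathrm{Bernoulli}(k/T)$. If $b_t=1$, store $(i,a_t,\tilde n_t)$.
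> 3. If more than $3k$ steps have been marked, enter an absorbing overflow state.
>
> **Step 2: Backward decoding.** On overflow, output $\hat y_0=y_T$. Otherwise set $\hat y_k=y_T$. For $i=k,\dots,1$, compute the predictions
> $$\bar y_{i,t}=\hat y_i+\sum_a\big(\tilde n_{t_i}(a)-\tilde n_t(a)\big)\,g(\tau_i,\hat y_i,a)$$
> for $t=t_{i-1}$ and for the marked $t\in I_i$. With $\gamma_i(a)=g(\tau_{i-1},\bar y_{i,t_{i-1}},a)$, set
> $$\hat y_{i-1}=\hat y_i+\sum_a\big(\tilde n_{t_i}(a)-\tilde n_{t_{i-1}}(a)\big)\gamma_i(a)+h\sum_{t\in I_i}b_t\big(g(\tilde\tau_t,\bar y_{i,t},a_t)-\gamma_i(a_t)\big).\tag{2}$$

The record $w_t$, which includes the current counters, takes at most $k^{Ck}$ values. The pair $(s_t,w_t)$ is the state of a standard MDP. We give it the original forward rewards and the terminal reward $\mathbf r^b(\hat y_0)$, and call it the *augmented MDP*.

### 4.2 Error Analysis

**Theorem 4.1.** *Let Assumption 1 hold and let $0<\epsilon\le1/2$. For a suitable $k$, the record has*
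$$B\le C\,\Lambda(d,\epsilon)\log^{3/2}(1/\epsilon)$$
*bits, and $\mathbb E\|\hat y_0-y_0\|\le\epsilon/(2L)$ under every policy, including those that observe the record. Consequently, for every policy $\pi$ there is a $B$-bit policy $\pi'$ with $\mathbf J^f(\pi')=\mathbf J^f(\pi)$ and $\|\mathbf J^b(\pi')-\mathbf J^b(\pi)\|_\infty\le\epsilon$.*

*Proof (sketch).* For each fixed candidate value of $y_0$, the sampling error is a martingale of size $k^{-3/2}$. Since the controller can choose $y_0$ after seeing marks, we need a supremum over all reachable values. Applying the record to fixed action sequences shows that these values have metric entropy at most about $\min\{d,\rho^{-2/3}\}$ at scale $\rho$. Chaining from scale $1/k$ then bounds the error by about $k^{-3/2}\min\{d,k^{2/3}\}^{1/2}\le k^{-7/6}$. The full proof is in Appendix A. ∎

**Remark 4.2 (Complexity).** Backward induction in the augmented MDP computes $\mathrm{OPT}$ within $\epsilon$, together with an $\epsilon$-optimal policy, in deterministic time $2^{C\Lambda\log^{3/2}(1/\epsilon)}\,\mathrm{poly}(\mathrm{size})$.

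The supremum is unnecessary when the equation runs forward. Appendix B proves the following comparison bound.

**Proposition 4.3.** *Under Assumption 1, replace (1) by $y_t=y_{t-1}+\frac1Tg((t-1)/T,y_{t-1},a_t)$, with $y_0$ given and reward $\mathbf r^b(y_T)$. Then the conclusions of Theorem 4.1 hold for $y_T$ with $B\le C\min\{d,\epsilon^{-2/3}\}\log(1/\epsilon)$.*

## 5 Lower Bounds

Both lower bounds use one construction, with $\mathcal A=\{-1,1\}$, $L=1$, $y_T=0$ and $r^b(y_0)=y_0^{(1)}$.

### 5.1 System Model

Late actions steer the backward state to one of many separated points. That point selects a linear test, which the backward dynamics then applies to the early actions.

**Lemma 5.1.** *Let $\phi_1,\dots,\phi_M\in\{-1,0,1\}^P$. Suppose that either*

*(i) $d=1$ and $M\le P$, or*

*(ii) $d^{3/2}\le P$ and $M\le e^{d/8}$.*

*Let $T$ be a multiple of $8Pd$, and split the first $T/2$ steps into $P$ equal windows. There are a generator satisfying Assumption 1 with $L=1$, distinct words $\omega_1,\dots,\omega_M\in\mathcal A^{T/2}$, and numbers $c_\ell$ with the following property. Playing $u_j$ throughout window $j$ for each $j$, and then $\omega_\ell$, gives*
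$$y_0^{(1)}=c_\ell+\frac{\langle\phi_\ell,u\rangle}{512P^2}.$$
*Every action sequence gives $\|y_0\|\le1/4$.*

The proof is in Appendix C.

The forward MDP controls which tests are available. Each label $\ell$ belongs to one of $Q$ *questions*. At time $T/2+1$, the forward state reveals a uniformly random question $q$. It then stores $q$ and the subsequent actions, as long as they form a prefix of some $\omega_\ell$ belonging to $q$. Otherwise it moves to an absorbing failure state. At the last step, the forward reward is $-c_\ell$ if $\omega_\ell$ was completed and $-1$ on failure. This takes $O(MT)$ states.

The last forward reward and the backward reward therefore add up to
$$\frac{\langle\phi_\ell,u\rangle}{512P^2}\quad\text{on success},\qquad\text{at most }-\tfrac34\quad\text{on failure}.\tag{3}$$

### 5.2 Memory

**Theorem 5.2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For every $d\ge1$ and $0<\epsilon\le\epsilon_0$, and for arbitrarily large $T$, there is a two-action FB-MDP with $L=1$ and backward dimension at most $d$ in which every policy with at most*
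$$c\,\max\big\{\epsilon^{-2/3},\ \Lambda(d,\epsilon)/\log^{1/3}(1/\epsilon)\big\}$$
*bits has $J^f+J^b<\mathrm{OPT}-2\epsilon$. In particular, some Pareto-optimal vector exceeds the value of every such policy by more than $\epsilon$ in at least one objective.*

*Proof (sketch).* The agent must copy $N$ random signs, grouped into $D$ blocks. It must then guess the sign of a random Hadamard coefficient of each block. Full memory earns order $\sqrt D\,N^{-3/2}$, and $N/20$ bits earn only a fraction of this. Lemma 5.1 can encode the $D$ guesses when $D$ is at most a constant times $\min\{d,N^{2/3}\}$. The full proof is in Appendix D. ∎

**Remark 5.3 (Size of a standard MDP).** Fix $L\ge1$ and $|\mathcal A|\ge2$. By Theorems 4.1 and 5.2, approximating the Pareto front with Markov policies multiplies the number of forward states by $2^{\widetilde\Theta(\Lambda)}$ in the worst case. Here $\widetilde\Theta$ hides powers of $\log(1/\epsilon)$.

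### 5.3 Planning Time

For $\alpha\ge0$, let $\kappa(\alpha)=\min\{(2+\alpha)/3,\ 6/7\}$. If $d\le\epsilon^{-\alpha}$, Remark 4.2 gives the running time $2^{\epsilon^{-\kappa(\alpha)-o(1)}}\mathrm{poly}(\mathrm{size})$.

**Theorem 5.4.** *Fix $\alpha\ge0$ and $0\le\kappa'<\kappa(\alpha)$. Suppose that a deterministic algorithm computes $\mathrm{OPT}$ within $\epsilon$, for two-action FB-MDPs with $L=1$ and $d\le\epsilon^{-\alpha}$, in time $2^{O(\epsilon^{-\kappa'})}\mathrm{poly}(\mathrm{size})$. Then 3-SAT with $n$ clauses can be decided in time $2^{O(n^{1-\delta})}$ for some $\delta>0$. For $d=1$, running time $\mathrm{poly}(\mathrm{size},1/\epsilon)$ implies $\mathrm P=\mathrm{NP}$. Both statements remain true if $\mathrm{OPT}$ is taken over $0$-bit policies.*

*Proof (sketch).* The early actions encode the Hadamard transform of an assignment. Each question is a batch of clauses, and the late actions select one literal from each. A quadratic forward cost keeps the encoded assignment close to a sign vector. The full proof is in Appendix E. ∎

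**Remark 5.5 (Hypothesis).** Theorem 5.4 is an unconditional reduction. Reading it as a lower bound requires only that 3-SAT has no $2^{O(n^{1-\delta})}$-time algorithm for any $\delta>0$. We do not assume the Exponential Time Hypothesis. See MIT Hardness Group et al. (2026) for its status and for a similar use of Dinur's theorem under a weaker hypothesis.

## 6 Conclusion and Limitations

We determined, up to logarithms, the worst-case memory needed to control FB-MDPs with Lipschitz generators and finitely many actions. Its exponent rises from $2/3$ to $6/7$ with the dimension. Under a hypothesis on 3-SAT, the same exponents govern planning time.

The constants depend on $L$ and on the number of actions, and continuous action sets are not covered. The hard instances have nonlinear, time-dependent generators and finite forward MDPs, so they do not show that the use cases of Amidzadeh & Di Francesco (2025) are hard. Finally, our results concern the pathwise recursion (1), which in general differs from the adapted solution of a backward stochastic differential equation.

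## A Proof of Theorem 4.1

### A.1 Preliminaries

Decoding is exact when $T\le k$, so assume $T>k\ge3L$.

**Counters and overflow.** Let $\zeta=\max_t\sum_a|\tilde n_t(a)-n_t(a)|$. Without the cap, $\tilde n_t(a)-n_t(a)$ is a martingale with variance at most $k^{-6}$. The cap cannot increase the error, since $n_t(a)\le1$. Doob's inequality gives $\mathbb E\zeta\le2|\mathcal A|h^3$.

The number $X$ of marks is binomial with mean $k$, so $\mathbb E2^X\le e^k$. Overflow thus has probability at most $(e/8)^k\le Ch^2$. It causes an error of at most $L$.

**Candidate trajectories.** The map $y\mapsto y+\frac1Tg(t/T,y,a)$ is the identity plus a contraction. It is therefore a bijection of $\mathbb R^d$ with a $(1-L/T)^{-1}$-Lipschitz inverse. For $x\in\mathbb R^d$, let $y_t(x)$ solve (1) with the initial condition $y_0=x$ in place of the terminal condition. It depends only on $x$ and $a_1,\dots,a_t$, and it is $4^L$-Lipschitz in $x$. The actual trajectory is $y_t(y_0)$.

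For $t\in I_i$, define
$$R_t(x)=g(t/T,y_t(x),a_t)-g(\tau_{i-1},y_{t_{i-1}}(x),a_t).$$
Assumption 1 gives
$$\|R_t(x)\|\le Ch,\qquad\|R_t(x)-R_t(x')\|\le C\|x-x'\|.\tag{4}$$
For fixed $x$, the vector $R_t(x)$ is determined before $b_t$ is drawn. Since $\mathbb E[hb_t]=1/T$, the process
$$Z_t(x)=\sum_{u\le t}(hb_u-1/T)R_u(x)$$
is a martingale under every policy. Write $Z^*(x)=\max_t\|Z_t(x)\|$.

**Lemma A.1.** *Under every policy, $\mathbb E\|\hat y_0-y_0\|\le C\big(\mathbb EZ^*(y_0)+h^2\big)$.*

*Proof.* Suppose there is no overflow. Let $e_i=\|\hat y_i-y_{t_i}\|$, and let $\nu_i$ be the number of marks in $I_i$. For $t_{i-1}\le t\le t_i$,
$$y_t=y_{t_i}+\frac1T\sum_{u=t+1}^{t_i}g(u/T,y_u,a_u).$$
Each summand is within $C(h+e_i)$ of $g(\tau_i,\hat y_i,a_u)$. Replacing exact counts by counters costs at most $2L\zeta$. Hence
$$\|\bar y_{i,t}-y_t\|\le C(e_i+h^2+\zeta).\tag{5}$$
The true trajectory satisfies
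$$y_{t_{i-1}}=y_{t_i}+\sum_a\big(n_{t_i}(a)-n_{t_{i-1}}(a)\big)g(\tau_{i-1},y_{t_{i-1}},a)+\frac1T\sum_{t\in I_i}R_t(y_0).$$
Subtract this from (2), and use (5) and $|\tilde\tau_t-t/T|\le\zeta$. We obtain
$$\hat y_{i-1}-y_{t_{i-1}}=\hat y_i-y_{t_i}+Z_{t_i}(y_0)-Z_{t_{i-1}}(y_0)+\xi_i,$$
where
$$\|\xi_i\|\le2L\zeta+Ch(1+\nu_i)(e_i+h^2+\zeta).\tag{6}$$
Now $e_k=0$ and $\sum_ih(1+\nu_i)\le4$. Summing over $i>j$ gives
$$e_j\le2Z^*(y_0)+C(k\zeta+h^2)+C\sum_{i>j}h(1+\nu_i)e_i.$$
The discrete Gronwall inequality yields $e_0\le C(Z^*(y_0)+k\zeta+h^2)$. Take expectations and add the contribution of overflow. ∎

**Lemma A.2.** *Consider $n$ martingales of the form $\sum_{u\le t}(hb_u-1/T)v_u$, where each $v_u\in\mathbb R^d$ is determined before $b_u$ and $\|v_u\|\le\rho$. The expected maximum of their norms, over all of them and all times, is at most $C\rho\big(\sqrt{h\log 2n}+h\log2n\big)$.*

*Proof.* We use the Bernstein form of Pinelis (1994, Theorem 3.4). If a Hilbert-space martingale starts at $0$, has increments of norm at most $a$, and has conditional second moments of increments summing to at most $V$, then its maximal norm exceeds $r$ with probability at most $2\exp(-r^2/(2V+2ar/3))$. Here we can take $a=h\rho$ and $V=Th^2(k/T)\rho^2=h\rho^2$. Apply a union bound and integrate over $r$. ∎

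### A.2 Analysis for Adaptive Policies

Let $\mathcal R$ be the finite, nonrandom set of values of $y_0$ over all action sequences. Let $\mathcal N(\rho)$ be the least number of balls of radius $\rho$ that cover it.

**Lemma A.3.** *For $\rho\le1/2$, we have $\log(2\mathcal N(\rho))\le C\min\{d,\rho^{-2/3}\}\log(1/\rho)$.*

*Proof.* The set $\mathcal R$ lies in a ball of radius $L$, so $\mathcal N(\rho)\le(1+2L/\rho)^d$.

For the other bound, run Algorithm 1 with any parameter $k'\ge3L$ on a fixed action sequence. Then $y_0$ is deterministic. By (4), Lemma A.1 and Lemma A.2 with $n=1$, the expected error is at most $Ck'^{-3/2}$. This also holds if $T\le k'$. Hence some record decodes to a point within $Ck'^{-3/2}$ of $y_0$. There are at most $k'^{Ck'}$ records, and the decoder depends on the actions only through the record. Choose $k'$ of order $\rho^{-2/3}$. ∎

*Proof of Theorem 4.1.* Put $\rho_j=2^{-j}h$ and $E=\min\{d,k^{2/3}\}\log k$. For $x\in\mathcal R$, let $x^j$ be a nearest center in a minimal $\rho_j$-cover. By continuity,
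$$Z_t(x)=Z_t(x^0)+\sum_{j\ge1}\big(Z_t(x^j)-Z_t(x^{j-1})\big).$$
As $x$ varies, the term of index $j\ge0$ ranges over at most $\mathcal N(\rho_j)^2$ martingales. By (4), their coefficients have norm at most $C\rho_j$. Lemma A.3 gives $\log(2\mathcal N(\rho_j)^2)\le C2^{2j/3}(1+j)E$. Lemma A.2 therefore gives
$$\mathbb E\max_{x\in\mathcal R}Z^*(x)\le Ch\sum_{j\ge0}2^{-j}\Big(2^{j/3}\sqrt{(1+j)hE}+2^{2j/3}(1+j)hE\Big)\le Ch^{3/2}\sqrt E,$$
where we used $hE\le k^{-1/3}\log k\le2$. Since $y_0\in\mathcal R$, Lemma A.1 yields
$$\mathbb E\|\hat y_0-y_0\|\le C\min\{\sqrt d\,k^{-3/2},\ k^{-7/6}\}\sqrt{\log k}.$$
Take $k=\lceil C_1\Lambda\sqrt{\log(1/\epsilon)}\rceil$ with $C_1$ large. The error is then at most $\epsilon/(2L)$. The record has $Ck\log k\le C\Lambda\log^{3/2}(1/\epsilon)$ bits.

It follows that, under every policy, each backward objective differs by at most $\epsilon/2$ between the two models. Given $\pi$, run it in the augmented MDP and define
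$$\pi'_t(a\mid s,w)=\Pr\nolimits_\pi(a_t=a\mid s_t=s,\ w_t=w).$$
By induction on $t$, both policies give the same law of $(s_t,w_t,a_t)$ (Derman & Strauch, 1966). Their values in the augmented MDP thus coincide, which proves the last claim. ∎

For Remark 4.2, round each $\hat y_i$ to a rational grid with error at most $h^3$. This error is absorbed in (6). Each record can then be decoded in time polynomial in $k$ and the input size.

## B Proof of Proposition 4.3

Let a marked step store $\tilde n_{t-1}$ in place of $\tilde n_t$. Decode from left to right, with $\hat y_0=y_0$, $\gamma_i(a)=g(\tau_{i-1},\hat y_{i-1},a)$ and
$$\bar y_{i,t}=\hat y_{i-1}+\sum_a\big(\tilde n_t(a)-\tilde n_{t_{i-1}}(a)\big)\gamma_i(a),$$
$$\hat y_i=\bar y_{i,t_i}+h\sum_{t\in I_i}b_t\big(g(\tilde\tau_{t-1},\bar y_{i,t-1},a_t)-\gamma_i(a_t)\big).$$
Use the residual $R_t=g((t-1)/T,y_{t-1},a_t)-g(\tau_{i-1},y_{t_{i-1}},a_t)$ to define $Z_t$. Estimates (5) and (6) hold with $e_{i-1}$ in place of $e_i$, so $e_k\le C(\max_t\|Z_t\|+k\zeta+h^2)$ when there is no overflow. The actual residual is now determined before $b_t$. Lemma A.2 with $n=1$ thus gives expected error $Ck^{-3/2}$, and $C\epsilon^{-2/3}\log(1/\epsilon)$ bits suffice.

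For the bound in terms of $d$, take $k=\lceil C/\epsilon\rceil$. Fix an $h^2$-net, of size $k^{Cd}$, of the ball of radius $L|\mathcal A|+1$ around $y_0$.

- If $T\le k$, simulate the recursion and round to the net after each step. The error is at most $CTh^2\le Ch$.
- If $T>k$, omit the marks and let $\hat y_i$ be $\bar y_{i,t_i}$ rounded to the net. The capped counters keep it inside the ball. The omitted residuals and the rounding add $Ch^2$ per block, so the expected error is at most $Ch$.

Only one net point and two counter vectors are stored, which takes $Cd\log k$ bits. The claim about policies follows as in Appendix A. ∎

## C Proof of Lemma 5.1

For $J=[\tau',\tau'']$, let $\mathrm{tent}_J(\tau)=\max\{0,\min\{\tau-\tau',\tau''-\tau\}\}$. If the endpoints of $J$ are multiples of $1/T$ and $T|J|$ is even, then
$$\frac1T\sum_t\mathrm{tent}_J(t/T)=|J|^2/4.\tag{7}$$

**Second half.** We define $g$ on $[1/2,1]$ so that the values $p_\ell$ of $y_{T/2}$ produced by the words $\omega_\ell$ are pairwise at least $1/(16P)$ apart.

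In case (i), let $g=a\,\mathrm{tent}_{[1/2,1]}(\tau)$. The word $\omega_\ell$ plays $+1$ while $t/T\le5/8+\ell/(4P)$, and $-1$ afterwards. The tent is at least $1/8$ on $[5/8,7/8]$. Hence $p_{\ell+1}-p_\ell\ge2\cdot\frac18\cdot\frac1{4P}=\frac1{16P}$.

In case (ii), split $[1/2,1]$ into $d$ equal intervals $J'_v$, and let $g=a\sum_v\mathrm{tent}_{J'_v}(\tau)\,\mathbf e_v$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ in $\{-1,1\}^d$ has at most $2^de^{-d/8}$ points. Greedy selection thus gives $M$ codewords with pairwise Hamming distance at least $d/4$. The word $\omega_\ell$ plays the $v$-th sign of codeword $\ell$ on $J'_v$. By (7), $p_\ell$ is this codeword divided by $16d^2$. The separation is at least
$$\frac{2\sqrt{d/4}}{16d^2}=\frac1{16d^{3/2}}\ge\frac1{16P}.$$

**First half.** Let
$$\chi_\ell(y)=\min\Big\{1,\max\Big\{0,\tfrac43\big(1-(32P)^2\|y-p_\ell\|^2\big)\Big\}\Big\}.$$
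This function equals $1$ within distance $1/(64P)$ of $p_\ell$, vanishes beyond distance $1/(32P)$, and is $(256P/3)$-Lipschitz. The sets $\{\chi_\ell>0\}$ are disjoint. With $J_1,\dots,J_P$ the equal subintervals of $[0,1/2]$, set
$$g(\tau,y,a)=\frac a{32}\sum_{j=1}^P\mathrm{tent}_{J_j}(\tau)\sum_{\ell=1}^M\phi_{\ell,j}\,\chi_\ell(y)\,\mathbf e_1.$$
Its Lipschitz constant in $y$ is at most $\frac1{32}\cdot\frac1{4P}\cdot\frac{256P}3<1$. In both halves, each piece is $1$-Lipschitz in time and vanishes at the ends of its interval. Also $\|g\|\le1/4$. Hence Assumption 1 holds with $L=1$, and $\|y_0\|\le1/4$.

By (7), the state travels at most $P\cdot\frac1{32}\cdot\frac1{16P^2}=\frac1{512P}$ during the first half. Starting from $p_\ell$, it therefore stays where $\chi_\ell=1$. Window $j$ then contributes exactly $u_j\phi_{\ell,j}/(512P^2)$ to the first coordinate. Take $c_\ell=p_\ell^{(1)}$. ∎

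## D Proof of Theorem 5.2

**The instance.** Let $m$ be a power of two, and let $H$ be an $m\times m$ Hadamard matrix with rows $H_q$. Let $D\ge1$, $N=mD$ and $P=2N$. The parameters are chosen below.

During window $j\le N$, the forward state displays a fresh uniform sign $x_j$. During the remaining windows it displays $+1$. Any action that differs from the displayed sign leads to failure. Split $x$ into blocks $x^1,\dots,x^D\in\{-1,1\}^m$.

The questions are $q\in\{1,\dots,m\}$. The labels of question $q$ are the pairs $(q,\sigma)$ with $\sigma\in\{-1,1\}^D$, so $M=m2^D$. Their tests are
$$\phi_{q,\sigma}=(\sigma_1H_q,\dots,\sigma_DH_q,0,\dots,0).$$
Put $\lambda=1/(2048N^2)$. By (3), the total reward is $\lambda\sum_i\sigma_i(Hx^i)_q$ on success and negative on failure.

**Unrestricted memory.** A sum $S$ of $m$ independent signs has $\mathbb ES^2=m$ and $\mathbb ES^4\le3m^2$. Hölder's inequality gives $\mathbb E|S|\ge\sqrt{m/3}$. Choosing $\sigma_i$ as the sign of $(Hx^i)_q$ shows that
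$$\mathrm{OPT}\ge\lambda\sqrt{DN/3}.$$

**Bounded memory.** Fix a $B$-bit policy and let $\Xi=(s_{T/2},w_{T/2})$. At this time the forward state is either $+1$ or failure, so $\Xi$ takes at most $2^{B+1}$ values. Set $\sigma=0$ on failure, and regard $q$ as drawn in every episode. Then $q$ is independent of $(x,\Xi)$, and $(q,\sigma)$ is conditionally independent of $x$ given $\Xi$.

Let $\mu=\mathbb E[x\mid\Xi]$. Since $\frac1m\|H\mu^i\|^2=\|\mu^i\|^2$, the Cauchy–Schwarz inequality gives
$$J^f+J^b\le\lambda\,\mathbb E\sum_i|(H\mu^i)_q|\le\lambda\,\mathbb E\sum_i\|\mu^i\|\le\lambda\sqrt{D\,\mathbb E\|\mu\|^2}.$$
Write $I$ for mutual information. Pinsker's inequality and the independence of the signs give
$$\mathbb E\|\mu\|^2\le2\sum_jI(x_j;\Xi)\le2I(x;\Xi)\le2(B+1)\log2.$$
If $B+1\le N/20$, the loss relative to $\mathrm{OPT}$ is thus at least $0.3\,\lambda\sqrt{DN}$. With $\epsilon'=2^{14}\epsilon$, this exceeds $2\epsilon$ whenever
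$$N\le D^{1/3}\epsilon'^{-2/3}.\tag{8}$$

**Parameters.** Given $D$, let $m$ be the largest power of two satisfying (8). Then $2N\ge D^{1/3}\epsilon'^{-2/3}$.

For $D=1$ we have $M=P$, so Lemma 5.1(i) applies. This gives the bound $c\epsilon^{-2/3}$ in dimension one.

Now let $D=\lfloor\min\{d,\epsilon'^{-4/7}\}/64\rfloor$, and note that $\Lambda=\min\{d,\epsilon^{-4/7}\}^{1/3}\epsilon^{-2/3}$. If $D<\log(1/\epsilon)$, then $\Lambda\le C\epsilon^{-2/3}\log^{1/3}(1/\epsilon)$ and the scalar instance suffices.

Otherwise $m\le1/\epsilon\le e^D$, so $M\le e^{2D}$. Also
$$(16D)^{3/2}=64D^{1/3}D^{7/6}\le D^{1/3}\epsilon'^{-2/3}\le P.$$
Hence Lemma 5.1(ii) applies in dimension $16D\le d$, and $N\ge c\Lambda$. For small $\epsilon$ we have $N/20-1\ge N/40$, which completes the proof. ∎

## E Proof of Theorem 5.4

Decreasing $\alpha$ if necessary, assume that it is rational, at most $4/7$, and still satisfies $\kappa'<\kappa:=\kappa(\alpha)$. Put $\beta=\alpha/\kappa\le2/3$. Then $1/\kappa=(3-\beta)/2$.

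### E.1 Preliminaries

We use Dinur's (2007) quasilinear PCP theorem, followed by the linear-size bounded-occurrence reduction of Papadimitriou & Yannakakis (1991). Together they give an integer $\Delta$, a rational $\eta>0$, and a polynomial-time map with the following properties.

- A 3-CNF formula with $n$ clauses is mapped to one on $N_0\le n\,\mathrm{polylog}(n)$ variables, each occurring in at most $\Delta$ clauses.
- A satisfiable input gives a satisfiable output.
- For an unsatisfiable input, every assignment violates at least $2\eta N_0$ output clauses.

Let $m$ be the largest power of four not exceeding $N_0^{1-\beta}$. Let $D=\lceil N_0/m\rceil$ and $N=mD\le2N_0$. Pad the formula with unused variables, and split the $N$ variables into $D$ blocks of size $m$. Fix $\Gamma=\lceil\Delta^2/\eta\rceil$ and an even integer $K$ with $2\Delta/K+2\Gamma/K^2\le\eta/2$.

For $z\in\mathbb R^N$, give the positive and negative literals of variable $v$ the values $z_v$ and $-z_v$. Let $\mathrm{val}_{\mathcal C}(z)$ be the largest value of a literal in clause $\mathcal C$. Define
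$$F(z)=\sum_{\mathcal C}\mathrm{val}_{\mathcal C}(z)+\Gamma\sum_v\Big(|z_v|-\frac{z_v^2}2\Big),\qquad F^*=\#\{\text{clauses}\}+\frac{\Gamma N}2.$$
For $\theta\in\{-1,1\}^N$, let $U_\theta=\mathrm{diag}(\theta)(I_D\otimes H)/\sqrt m$, where $H$ is an $m\times m$ Hadamard matrix. The matrix $U_\theta$ is orthogonal. Let $\theta$ range over a four-wise independent family of uniform signs, constructed in time polynomial in $N$ (Alon et al., 1986). Finally, let $G=\{-K,-K+2/K,\dots,K\}$, which contains $0$.

**Lemma E.1.** *If the input is unsatisfiable, then $F(z)\le F^*-\frac32\eta N$ for all $z$. If it is satisfiable, then $F(U_\theta x)\ge F^*-\frac12\eta N$ for some $\theta$ in the family and some $x\in G^N$.*

*Proof.* Note that $|z_v|-z_v^2/2=\frac12-\frac12(|z_v|-1)^2$.

In the unsatisfiable case, round $z$ to its sign vector and put $\delta_v=\big||z_v|-1\big|$. The rounded assignment violates at least $\eta N$ clauses. Hence
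$$F(z)\le F^*-2\eta N+\sum_v\Big(\Delta\delta_v-\frac\Gamma2\delta_v^2\Big)\le F^*-2\eta N+\frac{\Delta^2N}{2\Gamma}\le F^*-\frac32\eta N.$$

In the satisfiable case, let $z^*\in\{-1,1\}^N$ be a satisfying assignment and put $x^*=U_\theta^\top z^*$. Four-wise independence gives $\mathbb E_\theta(x_j^*)^4\le3$. So some $\theta$ has $\sum_j(x_j^*)^4\le3N$. A point $x_j\in G$ nearest to $x_j^*$ satisfies $(x_j-x_j^*)^2\le(1+(x_j^*)^4)/K^2$. Thus $z=U_\theta x$ has $\|z-z^*\|^2\le4N/K^2$, and
$$F(z)\ge F^*-\Delta\|z-z^*\|_1-\frac\Gamma2\|z-z^*\|^2\ge F^*-\Big(\frac{2\Delta}K+\frac{2\Gamma}{K^2}\Big)N.$$
The choice of $K$ completes the proof. ∎

### E.2 The Reduction

**Questions and tests.** Add $\Gamma$ copies of the clause $v\vee\neg v$ for each variable $v$. Its value is $|z_v|$. Each block now meets at most $(\Delta+\Gamma)m$ clauses. Greedy coloring with $Q=3(\Delta+\Gamma)m$ colors ensures that different clauses of one color meet disjoint sets of blocks. In particular, each color has at most $D$ clauses.

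The colors are the questions. A label consists of a color and one chosen literal from each clause of that color, so $M\le Q3^D$. Its test is the sum of the rows of $\sqrt m\,U_\theta$ indexed by the chosen variables, each multiplied by the sign of its literal. These rows have disjoint supports, so the sum lies in $\{-1,0,1\}^N$. Repeat each coordinate $K^2$ times and pad with zeros to length $P$.

If $\alpha=0$, then $D\le4$ and $M=O(N)$, and we take $d=1$. If $\alpha>0$, we take $d=\lceil8\log M\rceil=O(N^\beta)$, so $d^{3/2}=O(N)$. In both cases Lemma 5.1 applies with some $P=\Theta(N)$ and $T=8Pd$.

**The first half.** The forward MDP fails if the action changes within a window. Group the first $K^2N$ windows into $N$ consecutive groups of size $K^2$. Let $x_j\in G$ be the sum of the window actions in group $j$, divided by $K$. The forward state tracks the current window action and the partial sum. At the end of group $j$, the forward reward is
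$$-\frac{\lambda\Gamma}{2Q}x_j^2,\qquad\text{where }\lambda=\frac{K\sqrt m}{512P^2}.$$

**The value.** Put $z=U_\theta x$. On success, the quantity in (3) is $\lambda$ times the sum of the values of the chosen literals.

Failure never helps. In the first half it gives a negative total, whereas $x=0$ gives zero. In the second half it replaces a term of at least $-1/512$ by one of at most $-3/4$.

The best reply to a question therefore selects a literal of largest value in each of its clauses. Averaging over the $Q$ questions and using $\|x\|=\|z\|$, we obtain
$$\mathrm{OPT}=\frac\lambda Q\max_{x\in G^N}F(U_\theta x).$$
This value is attained by playing a fixed sequence in the first half and then a word that depends only on $q$. That is a $0$-bit policy.

**Running time.** Set $\epsilon=c_0\lambda\eta N/Q$ for a rational constant $0<c_0\le1/3$. Then
$$\epsilon=c_0\,\Theta(N^{-1}m^{-1/2})=c_0\,\Theta(N^{-1/\kappa}).$$
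Since $\alpha/\kappa=\beta$, a sufficiently small $c_0$ ensures $d\le\epsilon^{-\alpha}$. By Lemma E.1, the input is satisfiable if and only if, for some $\theta$, the $\epsilon$-accurate estimate of $\mathrm{OPT}$ exceeds $\frac\lambda Q(F^*-\eta N)$.

There are polynomially many $\theta$. Each instance, including its code, is constructed in time $2^{O(N^\beta)}\mathrm{poly}(N)$. The total time is therefore
$$2^{O(N^{\kappa'/\kappa}+N^\beta)}\,\mathrm{poly}(N,n).$$
Since $N\le n\,\mathrm{polylog}(n)$, $\kappa'/\kappa<1$ and $\beta\le2/3$, this is $2^{O(n^{1-\delta})}$ for some $\delta>0$. For $\alpha=0$, the construction time and $1/\epsilon$ are polynomial in $n$, which proves the statement about $\mathrm P=\mathrm{NP}$. ∎
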